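# When Do Clusters Have a Multimodal Projection? A Sixth-Root Law for the Dip Statistic

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multimodal projection pursuit looks for clusters by searching for a one-dimensional projection with a large dip. It rests on the premise that well-separated clusters make at least one projection multimodal. In this paper, we determine when this premise holds. For $k$ clusters of radius one, comparable weight and arbitrary shape, the critical separation is $k^{1/6+o(1)}$. Above it, in every dimension, some projection has dip at least $k^{-1-o(1)}$, and this exponent is optimal. Below it, there are unions of unit balls and mixtures of spherical Gaussians whose one-dimensional projections are all exactly unimodal. We also show that clusters separated by a power of $k$ can be hidden if and only if the dimension $d$ is at least four. They can then be hidden from all projections of dimension at most $d-3$ at once.

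**Keywords.** Projection Pursuit, Dip Test, Linear Unimodality, Clustering, Gaussian Mixtures, Radon Transform

## 1 Introduction

Projection pursuit explores a high-dimensional distribution through a few well-chosen low-dimensional images [Huber, 1985]. For cluster analysis, Krause and Liebscher [2005] proposed choosing these images by maximizing the *dip*, the distance of a distribution function from the unimodal class [Hartigan & Hartigan, 1985]. Dips of projections now underlie several clustering methods and tests for the presence of clusters [Maurus & Plant, 2016, Bauer *et al.*, 2023, Guo & Shah, 2023].

These methods can succeed only if the clusters produce a multimodal projection. If they do not, neither more data nor a better optimizer will help. We ask how far apart $k$ clusters must be for such a projection to exist.

To see that the answer is not obvious, consider the uniform distribution on the unit sphere in $\mathbb R^3$. By Archimedes' theorem all its one-dimensional projections are uniform, so the hole in the middle is invisible to the dip. Now break the sphere into many small clusters, far apart compared with their size. One expects ripples to appear in some projection. In three dimensions we prove this for every arrangement of the clusters. From dimension four on, there are arrangements for which it is false. Table 1 summarizes our results.

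| Dimension | Separation forcing a multimodal projection | Separation that can be hidden |
|---|---|---|
| $d\le 3$ | $k^{\varepsilon}$ | no power of $k$ |
| $4\le d\le 34$ | $k^{1/6+\varepsilon}$ | $k^{c}$ for some $c>0$ |
| $d\ge 35$ | $k^{1/6+\varepsilon}$ | $c\,k^{1/6}/\sqrt{\log k}$ |

Table 1: Results for at most $k$ clusters of radius one and comparable weight, for fixed $\varepsilon>0$ and large $k$.

After reviewing earlier work in Section 2, we state the main theorems in Section 3. Section 4 shows how separation forces a multimodal projection. In Section 5 we construct clusters which no direction reveals, and then treat higher-dimensional projections. The proofs are collected in Appendix A.

## 2 Unimodality and projections

This section relates our question to earlier work and identifies the ideas we borrow.

**Linear unimodality.** A distribution is *linear unimodal* if all its one-dimensional projections are unimodal. Dharmadhikari and Jogdeo [1976] showed that the density of such a distribution need not be largest at the vertex of unimodality. This is the closest earlier result known to us. Hartigan and Hartigan [1985] suggested the largest dip over all directions as a multivariate index, and Krause and Liebscher [2005, Section 5.3] note that low-dimensional indices can miss holes. We know of no earlier linear unimodal distribution made of widely separated clusters of equal weight, and of no earlier determination of the separation which excludes one.

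**Random projections.** Most projections of many high-dimensional data sets are nearly Gaussian [Diaconis & Freedman, 1984]. We are concerned with all projections, and with exact unimodality. Dasgupta [1999] showed that a random projection to $O(\log k)$ dimensions keeps $k$ Gaussian clusters separated. Like him, we measure separation in units of the cluster radius, which for $\mathcal N(x,\sigma^2I_d)$ is of order $\sigma\sqrt d$.

**Critical windows.** Silverman [1981] studied how much smoothing makes a univariate sample unimodal. For a smooth unimodal density the relevant scale is $n^{-1/5}$ [Mammen *et al.*, 1992]. The same balance between slope and sampling noise appears at the center of our first construction. The exponent $1/6$ comes from its outer boundary.

**Techniques.** Bounding irregularity from below by a mean square over hyperplanes is a standard idea in discrepancy theory [Beck & Chen, 1987, Alexander, 1990]. There the reference measure is fixed, whereas our unimodal reference may change arbitrarily with the direction. To control it we use the local stability of Gaussian polynomials, as in [O'Donnell *et al.*, 2020]. Our constructions use the thinning procedure of Matérn [1960] and the spherical designs of Bondarenko *et al.* [2015].

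## 3 The maximal dip

**Definition 3.1.** A distribution function is *unimodal* if it is convex to the left of some point, its *mode*, and concave to the right of it. The *dip* of $F$ is $\mathrm D(F)=\inf_G\|F-G\|_\infty$, where $G$ ranges over the unimodal distribution functions. For a measure $\mu$ on $\mathbb R^d$ let $F_a(t)=\mu\{x:\langle a,x\rangle\le t\}$. The *maximal dip* of a probability measure $\mu$ is $\mathrm D^*(\mu)=\sup_a \mathrm D(F_a)$.

**Definition 3.2.** A *$(k,\Delta,K)$-mixture* is a convex combination $\mu=\sum_{i=1}^k w_i\mu_i$ of $k\ge2$ probability measures, with centers $x_1,\dots,x_k\in\mathbb R^d$, such that
$$|x_i-x_j|\ge\Delta\quad(i\ne j),\qquad \int e^{|x-x_i|}\,d\mu_i(x)\le3,\qquad \max_i w_i\le K\min_i w_i .$$

The second condition says that the clusters have radius of order at most one. It allows any distribution on a unit ball, and any Gaussian whose covariance has trace below a universal constant. Different clusters may have different shapes.

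**Theorem 3.3.** *Let $0<\varepsilon<1$ and $K\ge1$. There is $\Delta_0=\Delta_0(\varepsilon,K)$ such that, in every dimension, every $(k,\Delta,K)$-mixture with $\Delta\ge\Delta_0$ and $k\le\Delta^{6-\varepsilon}$ satisfies*
$$\mathrm D^*(\mu)\ge \Delta^{-\varepsilon}/k .$$
*If $d\le3$, the condition $k\le\Delta^{6-\varepsilon}$ can be replaced by $k\le\Delta^A$ for any fixed $A$, with $\Delta_0$ depending also on $A$.*

Apart from the factor $\Delta^{-\varepsilon}$, the order of this bound cannot be improved at any separation.

**Example 3.4.** *Place $k$ equal atoms at equal distances on a line. Every projection is either a single atom or within $1/(2k)$ of a uniform distribution function. Hence $\mathrm D^*\le1/(2k)$.* □

The exponent six is also optimal, and beyond it the dip can vanish entirely. We call a set *$\Delta$-separated* if its points are at mutual distance at least $\Delta$.

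**Theorem 3.5.** *Let $\zeta$ be either the uniform distribution on the unit ball of $\mathbb R^{35}$ or the standard Gaussian on $\mathbb R^{35}$. For every sufficiently large $\Delta$ there is a $\Delta$-separated set $X\subset\mathbb R^{35}$ with*
$$2\le|X|\le C\Delta^6\log^3\Delta$$
*such that every one-dimensional projection of $\frac1{|X|}\sum_{x\in X}\zeta(\cdot-x)$ is unimodal. Here $C$ is a universal constant.*

The two theorems immediately give the sixth-root law.

**Corollary 3.6.** *Let $\Delta^*(k)$ be the supremum of all $\Delta$ for which some $(k',\Delta,1)$-mixture with $k'\le k$, in some dimension, is linear unimodal. Then $\Delta^*(k)=k^{1/6+o(1)}$.* □

## 4 Revealing the clusters

This section reduces Theorem 3.3 to four lemmas.

### 4.1 Approach

The following heuristic explains the exponent. Let $R$ be the diameter of the set of centers. Projecting along a diameter isolates the last cluster unless $R$ is at least of order $\Delta^2$. A typical projection has $N\approx k/R$ clusters per unit length, with fluctuations of size $\sqrt N$. A unimodal density of this height and width has typical slope $N/R$. The slope conceals the fluctuations only if $N\ge R^2$, and then $k\ge R^3\ge\Delta^6$.

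A proof has to allow for fluctuations that cancel, for a slope concentrated in a few places, and for a mode that jumps as the direction changes. We prove the following normalized statement.

**Proposition 4.1.** *Fix $K,A\ge1$ and let $\lambda$ be sufficiently large. Let $\mu=\sum_{i=1}^k\mu_i$ be a measure on $\mathbb R^d$ of total mass $W$, where $\mu_i$ has mass in $[1,K]$ and is supported within distance $\lambda^{-2}$ of $x_i$. Assume that $2\le k\le\lambda^A$ and that the centers are $\Delta$-separated, with $\Delta\ge\lambda^{10}$. Let $R$ be their diameter.*

*Suppose that for every $a$ there is a function $G_a$, equal to $W$ times a unimodal distribution function, with*
$$\|F_a-G_a\|_\infty\le\delta:=\lambda^{-3}.$$
*Then $d\ge4$, $R\ge\Delta^2/4$ and $k\ge c\lambda^{-29}\Delta^2R^2$, where $c>0$ depends only on $K$ and $A$.*

For the rest of this section we assume these hypotheses. Constants never depend on $d$, and $o(1)$ refers to $\lambda\to\infty$. A quantity is *negligible* if it is $O(\lambda^{-p})$ for every fixed $p$. We write $g_a$ for the density of $G_a$ away from its mode.

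We translate and relabel so that $x_1=0$ and $|x_2|=R$, and put $a_*=x_2/R$.

**Lemma 4.2.** *We have $\Delta^2/4\le R\le3Kk$. Moreover, there are $t_*\in\mathbb R$ and $N\in[1/2,\,4W/R]$ such that $G_{a_*}$ has a density between $N$ and $2N$ on $[t_*-R/\lambda,\,t_*+R/\lambda]$.*

The first assertion alone shows that a separation of order $\sqrt k$ suffices. To reach $k^{1/6}$ we examine hyperplanes close to $\{x:\langle a_*,x\rangle=t_*\}$.

### 4.2 Random hyperplanes

We identify the pair $(a,t)$ with $z=(a,t/R)\in\mathbb R^{d+1}$ and put $\tilde x=(-x,R)$. Thus $\langle z,\tilde x\rangle=t-\langle a,x\rangle$, and $R\le|\tilde x|\le2R$ on the support of $\mu$. For a smooth compactly supported kernel $\kappa$ let
$$I_\kappa(z)=I_\kappa(a,t)=\int\kappa(\langle z,\tilde x\rangle)\,d\mu(x).$$
Integration by parts gives
$$|I_\kappa(a,t)-(\kappa*dG_a)(t)|\le\delta\|\kappa'\|_1. \tag{1}$$

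We use three angular scales and three length scales:
$$\alpha=\frac\lambda\Delta,\quad\gamma=\frac{\lambda^3}\Delta,\quad\beta=\frac1{\lambda^3},\qquad h=\lambda^2,\quad H=\frac\Delta{\lambda^4},\quad L=\frac{\lambda^4R}\Delta .$$
Note that $\lambda^4\Delta/4\le L\le R/\lambda^6$ and $\alpha R=L/\lambda^3$.

Let $z_*=(a_*,t_*/R)$, and let $Y_1,Y_0,Y,Y'$ be independent standard Gaussian vectors in $\mathbb R^{d+1}$. Define
$$Z_1=z_*+\sqrt{\beta^2-\gamma^2}\,Y_1,\quad Z_0=Z_1+\sqrt{\gamma^2-\alpha^2}\,Y_0,\quad Z=Z_0+\alpha Y,\quad Z'=Z_0+\alpha Y'.$$
Both $Z$ and $Z'$ have law $\mathcal N(z_*,\beta^2I)$. We write $\mathbb P_0$ and $\mathbb E_0$ for integration over $Y$ alone, and $(a,t)$ for the pair corresponding to $Z$.

Fix a smooth even probability density $b$ supported in $[-1,1]$, with $b(0)>0$, and write $b_s(y)=b(y/s)/s$. Fix a real Schwartz function $\chi$ with $\hat\chi=1$ on $[-1,1]$. Fix also a smooth function $\omega$ which is supported in $[-1/2,1/2]$ and equals one near zero. Put
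$$\chi_H(y)=\frac1H\,\chi\Big(\frac yH\Big)\,\omega\Big(\frac y{\lambda H}\Big),\qquad B=b_h*\chi_H,$$
$$\kappa_1=(b_h\cos)',\qquad \kappa_2=(b_h-B)',\qquad\kappa_3=B'.$$
These kernels measure the high, middle and low frequencies of the slope of a projection. All three are supported in $[-\lambda H,\lambda H]$. Separation makes the high frequencies stronger than the middle ones.

**Lemma 4.3.** *With probability $1-o(1)$:*

*(i) $\mathbb E_0\,I_{\kappa_1}(a,t+jL)^2\ge cN\lambda^{-2}$ for $j\in\{-6,0,6\}$;*

*(ii) $\mathbb E_0\,I_{\kappa_2}(Z)^2\le N\lambda^{-3}$.*

*If $d\le3$, then (ii) also holds when $B$ is replaced by $0$.*

### 4.3 Controlling the mode

We locate the mode using differences of local averages. Let
$$u_j(z)=I_{b_L}(a,t+2jL),\qquad S_j=u_{j+1}-u_j,\qquad \tau=\frac1{\lambda^2L},\qquad V=\frac{N\lambda^{12}}\Delta .$$
Only $S_{-4},\dots,S_3$ will be used.

**Lemma 4.4.** *With probability $1-o(1)$, we have $|S_{-1}(Z')|+|S_0(Z')|\le V$, and either all $S_j(Z')\ge-\tau$ or all $S_j(Z')\le\tau$.*

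The next lemma transfers this information from the single hyperplane $Z'$ to nearly all of its neighbors.

**Lemma 4.5.** *Fix $p\ge1$. With probability $1-o(1)$, for each $j$,*
$$\mathbb P_0\Big(|S_j(Z)-S_j(Z')|>\tfrac12|S_j(Z')|+\lambda^{-p}\Big)\le\lambda^{-p}.$$

Together with Lemma 4.3, these two lemmas keep the mode away from $t$. The slope is then locally a measure of one sign, so its high frequencies are dominated by its middle and low frequencies. This comparison yields Proposition 4.1.

## 5 Hiding the clusters

This section describes our constructions. In both, the centers lie on concentric spheres.

### 5.1 One-dimensional projections

Let $\phi$ be the one-dimensional marginal density of $\zeta$. It is either the standard normal density or a multiple of $(1-y^2)_+^{17}$. Fix $c_0\in(0,1/4)$ with $\phi''<0$ on $[0,4c_0]$. For $t>0$ put $\hat t=\max(t,1)$ and
$$\psi_t(y)=-\frac{\phi'(t-y)+\phi'(t+y)}{2\min(t,1)} .$$
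If $X=-X$, then the projection of the mixture along a unit vector $a$ is unimodal provided that
$$\sum_{x\in X}\psi_t(\langle a,x\rangle)\ge0\qquad\text{for all }t>0. \tag{2}$$

For $t\le1$ we have $\psi_t(y)=-\frac12\int_{-1}^1\phi''(y+tv)\,dv$. The two formulas for $\psi_t$ show that it is even in $y$, uniformly Lipschitz in $(t,y)$, and satisfies
$$|\psi_t(y)|\le Ce^{-||y|-t|},\qquad \psi_t(y)\ge0\quad\text{if }|y|\le\max(t,c_0). \tag{3}$$

One coordinate of a uniform point on the sphere of radius $\rho$ in $\mathbb R^m$ has density
$$p_{m,\rho}(y)=c_m\rho^{-1}(1-y^2/\rho^2)_+^{(m-3)/2}.$$

**Lemma 5.1.** *Fix $m\ge4$. Then $\int\psi_t\,p_{m,\rho}\ge0$ for all $t,\rho>0$. If $\rho\ge c_0$, $t\le\rho+c_0/8$ and $s=1+\rho-t$, then*
$$\int\psi_t\,p_{m,\rho}\ge\frac{c\,\hat t}{\rho^3}\Big(\frac s\rho\Big)^{(m-5)/2},\qquad \int\psi_t^2\,p_{m,\rho}\le\frac C\rho\Big(\frac s\rho\Big)^{(m-3)/2}.$$

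For $m=7$, the ratio of the first bound to the square root of the second does not depend on $s$. A sphere in $\mathbb R^7$ can therefore conceal its sampling noise right up to the edge of its projection. The next lemma shows that requiring separation does not increase the order of this noise.

**Lemma 5.2.** *Let $\sigma$ be the uniform distribution on a centered sphere of radius $\rho$ in an $m$-dimensional subspace of $\mathbb R^{35}$, where $m\in\{7,35\}$. Let $R$ be large, $1\le\Delta\le\rho\le R$ and $1\le M\le\min\{c(\rho/\Delta)^{m-1},R^4\}$. Then the sphere contains a symmetric $\Delta$-separated set $X$ with $|X|\le2M$ such that, for all unit vectors $a$ and all $0<t\le R$,*
$$\Big|\sum_{x\in X}\psi_t(\langle a,x\rangle)-M\!\int\psi_t(\langle a,x\rangle)\,d\sigma\Big|\le C\Big(M\log R\int\psi_t(\langle a,x\rangle)^2\,d\sigma\Big)^{1/2}+C\log R .$$

The set in Theorem 3.5 has an outer and an inner part. The outer part lies on five spheres of radius $R\approx\Delta^2$ in orthogonal copies of $\mathbb R^7$, and controls the tails of every projection. The inner part lies on smaller spheres in $\mathbb R^{35}$, and supplies the slope needed near the mode.

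### 5.2 Projections of higher dimension

One might hope that scatter plots reveal what single directions miss. This fails as soon as three dimensions are projected out.

**Theorem 5.3.** *For every $d\ge4$ there is $C_d$ with the following property. For all sufficiently large $\Delta$ there is a $\Delta$-separated set $X\subset\mathbb R^d$, with $2\le|X|\le\Delta^{C_d}$, such that every orthogonal projection of $\frac1{|X|}\sum_{x\in X}\mathcal N(x,I_d)$ of dimension $1\le q\le d-3$ has a density which decreases strictly along every ray from the origin.*

The case $d=4$ shows that the restriction $d\le3$ in Theorem 3.3 is sharp. In the proof we place the centers on evenly distributed rays and randomize only their distances from the origin. The rays come from the following result.

**Theorem 5.4** ([Bondarenko *et al.*, 2015])**.** *For $d\ge3$ and every integer $T\ge1$ there is a $(c/T)$-separated set $U\subset S^{d-1}$, with $T^{d-1}\le|U|\le CT^{d-1}$, over which every polynomial of degree at most $T$ has the same average as over the sphere. The constants depend only on $d$.*

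## 6 Conclusions

We have determined when separated clusters must produce a multimodal projection. Above separation $k^{1/6+\varepsilon}$ the maximal dip always detects them, whatever their shape, arrangement and dimension. Slightly below $k^{1/6}$ it can be exactly zero. Dimension four is the first in which polynomially separated clusters can be hidden.

These results are asymptotic, and they concern the existence of a multimodal projection rather than the cost of finding it. We have not determined the critical exponent for $4\le d\le34$ or for very unequal weights.

## A Proofs

Until the end of the proof of Proposition 4.1, we use two simple facts. First, the masses which $F_a$ and $G_a$ give to an interval differ by at most $2\delta$. Second:

**(U)** Take two disjoint compact intervals and a weighted average of $dG_a$ over each. Between the two intervals, $g_a$ is at least the smaller of the two averages.

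Indeed, at a point to the left of the mode $g_a$ is at least the left average, and at a point to the right of the mode it is at least the right average.

*Proof of Lemma 4.2.* The unit intervals centered at $0$ and $R$ have $G_{a_*}$-mass at least $1-2\delta$. By (U), $g_{a_*}\ge1/2$ on $(1/2,R-1/2)$. Hence $R\le2W+1\le3Kk$.

For $i\ne2$, the inequalities $|x_i|\le R$ and $|x_i-x_2|\ge\Delta$ give $\langle a_*,x_i\rangle\le R-\Delta^2/(2R)$. If $R<\Delta^2/4$, then $(R-3/2,R-1/2)$ has $F_{a_*}$-mass zero and $G_{a_*}$-mass at least $1/2$. This is impossible.

If the mode is at least $R/2$, then on $[R/8,R/4]$ the density is monotone with values in $[1/2,4W/R]$. Otherwise the same holds on $[3R/4,7R/8]$. This interval contains $\lfloor\lambda/16\rfloor$ consecutive intervals of length $2R/\lambda$. Since $W\le K\lambda^A$, the density changes by a factor of at most two on one of them. □

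Call $z=(a,t/R)$ *regular* if, outside a set of $\mu$-mass at most $\delta$,
$$|\langle z-z_*,\tilde x\rangle|\le R/\lambda^2\qquad\text{and}\qquad|\langle a,x-x_{i(x)}\rangle|\le1/\lambda,$$
where $i(x)$ is the index of the cluster containing $x$. Let $\Sigma=\{x:|\langle z_*,\tilde x\rangle|\le R/\lambda\}$. By Lemma 4.2, $\mu(\Sigma)\le5NR/\lambda$.

**Lemma A.1.** *Each of $Z_0,Z,Z'$ is regular except with negligible probability. If $(a,t/R)$ is regular, then $g_a\ge N/2$ within distance $R/(4\lambda)$ of $t$, and the $G_a$-mass within distance $R/(2\lambda)$ of $t$ is at most $6NR/\lambda$.*

*Proof.* For fixed $x$, the two defining inequalities fail with probability $O(e^{-c\lambda^2})$. Markov's inequality gives the first claim.

For regular $z$, comparison with $z_*$ shows that $dG_a$ has average at least $N/2$ on each of the two intervals $t\pm[R/(4\lambda),R/\lambda]$. Now apply (U). Finally, apart from mass $\delta$, the points which project to within $R/(2\lambda)$ of $t$ belong to $\Sigma$. □

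**Lemma A.2.** *Let $\Xi$ be Gaussian in $\mathbb R^{d+1}$ with any mean and covariance $\sigma^2I$. For $x,y$ in the support of $\mu$,*
$$\big|\mathbb E\,\kappa(\langle\Xi,\tilde x\rangle)\kappa(\langle\Xi,\tilde y\rangle)\big|\le\iint|\hat\kappa(\xi)\hat\kappa(\eta)|\,e^{-\sigma^2[(\xi^2+\eta^2)|x-y|^2+R^2(\xi-\eta)^2]/38}\,d\xi\,d\eta .$$

*Proof.* Put $v=\xi\tilde x-\eta\tilde y$. Then $R|\xi-\eta|\le|v|$, and
$$|\xi||x-y|\le|\xi x-\eta y|+|\xi-\eta||y|\le3|v|.$$
Likewise $|\eta||x-y|\le3|v|$. The bracket is therefore at most $19|v|^2$. The claim follows from Fourier inversion and $|\mathbb Ee^{i\langle\Xi,v\rangle}|=e^{-\sigma^2|v|^2/2}$. □

*Proof of Lemma 4.3.* In both parts we expand the square into terms from pairs of clusters. The Fourier transforms of $\kappa_1$ and $\kappa_2$ have bounded $L^1$ norms.

(i) The function $\hat\kappa_1$ is negligible on $[-1/2,1/2]$, and $\alpha\Delta=\lambda$. By Lemma A.2 with $\sigma=\alpha$, the total contribution of pairs of distinct clusters is negligible.

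We may assume that $Z_0=(a_0,t_0/R)$ is regular and that $\mathbb P_0(Z\text{ is not regular})$ is negligible. By Lemma A.1, the interval of length $\alpha R$ centered at $t_0+jL$ has $F_{a_0}$-mass at least $N\alpha R/2-2\delta$. By regularity, at least $cN\alpha R$ centers satisfy $|t_0+jL-\langle a_0,x_i\rangle|\le\alpha R$.

For each such center, $y_i=t+jL-\langle a,x_i\rangle$ has $\mathbb P_0$-density at least $c/(\alpha R)$ on $[-h,h]$. Since $\|\kappa_1\|_\infty+\|\kappa_1'\|_\infty\le C/h$, for regular $Z$ we have
$$\int\kappa_1(t+jL-\langle a,x\rangle)\,d\mu_i(x)=\mu_i(\mathbb R^d)\,\kappa_1(y_i)+O\big(1/(\lambda h)\big).$$
Also $|\kappa_1|\ge c/h$ on a subset of $[-h,h]$ of length at least $ch$. Each of these clusters thus contributes at least $c/(h\alpha R)$ to the mean square. Their sum is at least $cN/h=cN\lambda^{-2}$.

(ii) By Markov's inequality it suffices to show $\mathbb E\,I_{\kappa_2}(Z)^2\le CN\lambda^{-4}$. Terms involving a point outside $\Sigma$ are negligible, because $\kappa_2$ is supported in $[-\lambda H,\lambda H]$.

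The variable $\langle Z,\tilde x\rangle$ has density at most $1/(\beta R)$, and $\|\kappa_2\|_2^2\le C\|b_h'\|_2^2\le C\lambda^{-6}$. By the Cauchy–Schwarz inequality, the remaining terms within single clusters sum to at most
$$K\mu(\Sigma)\|\kappa_2\|_2^2/(\beta R)\le CN\lambda^{-4}.$$
The function $\hat\kappa_2$ is negligible on $[-1/H,1/H]$, and $\beta\Delta/H=\lambda$. By Lemma A.2 with $\sigma=\beta$, the terms from distinct clusters are negligible.

Now let $d\le3$ and $B=0$. Only the last step changes. Since $|\hat\kappa_2(\xi)|\le|\xi|$, Lemma A.2 bounds the term for $x,y$ by $C/(\beta^4R|x-y|^3)$. A ball of radius $\rho\ge\Delta$ contains at most $C(\rho/\Delta)^3$ centers. Hence the integral of $|x-y|^{-3}$ over all $y$ outside the cluster of $x$ is at most $C\Delta^{-3}\log R$. Integrating over $x\in\Sigma$ gives at most $CN\lambda^{11}\Delta^{-3}\log R\le N\lambda^{-4}$. □

*Proof of Lemma 4.4.* Write $Z'=(a',t'/R)$ and condition on $a'$. The density of $t'$ is at most $\lambda^3/R$. With probability $1-O(1/\lambda)$, the distance from $t'$ to the mode is therefore at least $R/\lambda^4$.

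Assume this, and assume that $Z'$ is regular. Then $g_{a'}$ is monotone on $[t'-9L,t'+9L]$, and (1) gives the assertion about signs. From any point of this interval one can move a distance $R/(2\lambda^4)$ toward the mode without reaching it. The mass bound in Lemma A.1 thus gives $g_{a'}\le12N\lambda^3$ on the interval.

The function $\min(g_{a'},12N\lambda^3)$ has total variation at most $24N\lambda^3$. Its expected variation on $[t'-3L,t'+3L]$ is at most $CN\lambda^6L/R=CN\lambda^{10}/\Delta$. With probability $1-o(1)$ this variation is at most $V/2$. By (1), $|S_{-1}(Z')|+|S_0(Z')|\le V/2+C\delta/L\le V$. □

*Proof of Lemma 4.5.* We use two inequalities for a nonzero polynomial $f$ of degree at most $n$ in any number of independent standard Gaussian variables:
$$\mathbb P(|f|\le\eta\|f\|_2)\le Cn\eta^{1/n},\qquad\|f\|_r\le(r-1)^{n/2}\|f\|_2\quad(r\ge2).$$
The first is due to Carbery and Wright [2001]. The second is hypercontractivity [Janson, 1997, Chapter 5].

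Condition on $Z_1$. The vectors $U=(Z-Z_1)/\gamma$ and $U'=(Z'-Z_1)/\gamma$ are standard Gaussian with correlation $1-\lambda^{-4}$. We have
$$S_j(z)=L^{-1}\int\theta(\langle z,\tilde x\rangle/L)\,d\mu(x)$$
for a fixed smooth compactly supported function $\theta$, and $\gamma|\tilde x|/L\le2/\lambda$. Taylor expansion of $\theta$ gives a polynomial $f$ of degree at most $n$ with
$$\mathbb E|S_j(Z)-f(U)|=\mathbb E|S_j(Z')-f(U')|\le C_nW\lambda^{-n-1}.$$
Choose $n$, depending only on $p$ and $A$, so that this is at most $\lambda^{-4p}$.

The Hermite expansion of $f$ gives $\|f(U)-f(U')\|_2^2\le2n\lambda^{-4}\|f\|_2^2$. By hypercontractivity and Markov's inequality, the three bounds
$$|f(U)-f(U')|\le\lambda^{-3/2}\|f\|_2,\qquad|S_j(Z)-f(U)|\le\tfrac14\lambda^{-p},\qquad|S_j(Z')-f(U')|\le\tfrac14\lambda^{-p}$$
hold except with probability $O(\lambda^{-3p})$. Hence, with probability $1-o(1)$, they hold with $\mathbb P_0$-probability at least $1-\lambda^{-p}$.

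By the Carbery–Wright inequality, $|f(U')|\ge\|f\|_2/\lambda$ with probability $1-o(1)$. This event does not depend on $Y$. On it, the three bounds imply $|S_j(Z)-S_j(Z')|\le\frac12|S_j(Z')|+\lambda^{-p}$. □

*Proof of Proposition 4.1.* Since $W$ and $L$ are bounded by fixed powers of $\lambda$, we can fix $p$ with $\lambda^{-p}(W^2+1/\tau)\le\lambda^{-10}$. Fix $Y_1,Y_0,Y'$ for which the conclusions of Lemmas 4.3–4.5 hold, and write $Z_0=(a_0,t_0/R)$. We treat the case in which all $S_j(Z')\ge-\tau$. The other case is its mirror image.

Call $Z$ *good* if $|t-t_0|\le L/4$ and $|S_j(Z)-S_j(Z')|\le\frac12|S_j(Z')|+\lambda^{-p}$ for all $j$. The complementary event has $\mathbb P_0$-probability $O(\lambda^{-p})$, so it contributes $O(\lambda^{-10})$ to each mean square below. Put $v_j=(b_L*dG_a)(t+2jL)$. By (1), $v_j=u_j(Z)+o(\tau)$.

*Step 1: the projection is not locally flat.* Suppose that $S_2(Z')\le\tau$ and $S_3(Z')\le\tau$. For good $Z$ we then have $|v_3-v_2|\le3\tau$ and $|v_4-v_3|\le3\tau$.

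By (U), $\nu=dG_a-\min(v_2,v_4)\,dy$ is a nonnegative measure on $(t+5L,t+7L)$, and $(b_L*\nu)(t+6L)\le3\tau$. Its mass within distance $h$ of $t+6L$ is therefore at most $CL\tau=C\lambda^{-2}$. Since $\int\kappa_1=0$, (1) gives $|I_{\kappa_1}(a,t+6L)|\le C\lambda^{-2}$. This contradicts Lemma 4.3(i), because $N\ge1/2$.

*Step 2: the mode stays away.* By Step 1, $S_j(Z')>\tau$ for $j=2$ or $j=3$. For good $Z$ it follows that $v_{j+1}>v_j$, so the mode of $G_a$ lies to the right of $t+3L$. Thus the slope $dg_a$ is a nonnegative measure on $(t-L,t+L)$, and
$$dg_a\big((t-L,t+L)\big)\le v_1-v_{-1}\le2V. \tag{4}$$

*Step 3: comparison of frequencies.* For good $Z$, nonnegativity gives
$$|((b_h\cos)*dg_a)(t)|\le(b_h*dg_a)(t).$$
Each $\|\kappa_i'\|_1$ is bounded. Integration by parts and (1) therefore give
$$|I_{\kappa_1}(Z)|\le|I_{\kappa_2}(Z)|+|I_{\kappa_3}(Z)|+C\delta. \tag{5}$$
If $d\le3$, we may take $B=0$ and hence $\kappa_3=0$. Then (5) and Lemma 4.3 give $cN\lambda^{-2}\le CN\lambda^{-3}$, which is false. Hence $d\ge4$.

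*Step 4: the low frequencies.* Fix $a$, and suppose that $(a,t_1)$ is good. Let $\nu_1$ be the restriction of $dg_a$ to $(t_1-L,t_1+L)$. Every good $(a,t)$ has $|t-t_1|\le L/2$, and $\lambda H\le L/4$. Therefore $I_{\kappa_3}(a,t)=(B*\nu_1)(t)+O(\delta)$ for all good $(a,t)$. By (4),
$$\|B*\nu_1\|_2^2\le4V^2\|B\|_2^2\le CV^2/H.$$
Under $\mathbb P_0$, the variable $t$ is independent of $a$ and has density at most $1/(\alpha R)$. Taking mean squares in (5), we obtain
$$cN\lambda^{-2}\le CN\lambda^{-3}+\frac{CV^2}{H\alpha R}=CN\lambda^{-3}+\frac{CN^2\lambda^{27}}{\Delta^2R}.$$
Hence $N\ge c\lambda^{-29}\Delta^2R$. Since $N\le4Kk/R$, the bound on $k$ follows. The bound on $R$ is part of Lemma 4.2. □

*Proof of Theorem 3.3.* Suppose that $\mathrm D^*(\mu)<\Delta^{-\varepsilon}/k$, and put $\lambda=\Delta^{\varepsilon/50}$. Condition each $\mu_i$ on the ball of radius $\lambda$ about $x_i$. This changes every $F_a$ by at most $3e^{-\lambda}$. Then shrink space by the factor $\lambda^3$ and divide the measure by $\min_iw_i$.

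The new measure has total mass at most $Kk$ and separation $\Delta/\lambda^3\ge\lambda^{10}$. Its projections are within $K\lambda^{-50}+3Kke^{-\lambda}<\lambda^{-3}$ of unimodal ones of the same mass. Also $k$ is bounded by a fixed power of $\lambda$. Proposition 4.1 gives $d\ge4$ and
$$k\ge c\lambda^{-29}(\Delta/\lambda^3)^6=c\lambda^3\Delta^{6-\varepsilon}.$$
For large $\Delta$ this contradicts either set of hypotheses. □

*Proof of Lemma 5.1.* Write $p=p_{m,\rho}$. Integration by parts gives
$$\int\psi_t\,p=\int_0^\rho(-p'(y))\,\frac{\phi(t-y)-\phi(t+y)}{\min(t,1)}\,dy ,$$
and the integrand is nonnegative.

For the lower bound, restrict the integral to $[t-c_0/2,t+c_0/2]\cap[c_0/4,\rho-c_0/4]$. This interval has length at least $c_0/8$. On it, $y$ is comparable to $\hat t$ and $\rho-y$ is comparable to $s$. Thus $-p'(y)\ge c\hat t\rho^{-3}(s/\rho)^{(m-5)/2}$.

The fraction in the integrand is bounded below on this interval. Indeed, if $t+y\le4c_0$, then $\phi''\le-c$ gives $\phi(t-y)-\phi(t+y)\ge cty$. Otherwise this difference is at least $\phi(c_0/2)-\phi(4c_0)$.

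The upper bound follows from (3) and
$$p(y)\le C\rho^{-1}\big((s+||y|-t|)/\rho\big)^{(m-3)/2}.\qquad\square$$

*Proof of Lemma 5.2.* Identify antipodal points of the sphere, using the distance $\min(|x-y|,|x+y|)$. A ball of radius $\Delta$ in the quotient has normalized measure $v\le C(\Delta/\rho)^{m-1}$.

Take a uniform Poisson process of total intensity $n$ on the quotient, and delete every point which has another point within distance $\Delta$. The survivors have uniform intensity with total $ne^{-nv}$. By the hypothesis on $M$, we can choose $n$ so that this equals $M/2$. Let $X$ contain both representatives of each survivor. Then $X$ is symmetric and $\Delta$-separated, and $|X|\le2M$ with probability at least $1/2$.

Partition the quotient into the Voronoi cells of a maximal $(\Delta/2)$-separated set. Each cell contains at most one survivor. By a packing bound, the cells split into a bounded number of classes, within each of which they are more than $2\Delta$ apart. The contributions of the cells of one class to $\sum_{x\in X}\psi_t(\langle a,x\rangle)$ are independent and bounded. Their variances sum to at most $2M\int\psi_t(\langle a,x\rangle)^2d\sigma$.

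Bernstein's inequality, applied to each class, gives the stated estimate for fixed $(a,t)$. By increasing $C$, we can make its failure probability smaller than any fixed power of $1/R$. A union bound gives the estimate on an $R^{-10}$-net of pairs $(a,t)$ with probability greater than $1/2$. When $|X|\le2M\le2R^4$, the Lipschitz property extends it to all pairs. □

*Proof of Theorem 3.5.* Let $C_1$ and $A$ be large constants, and define $R,\ell,M,r$ by
$$R^3=C_1A\Delta^6\log\Delta,\qquad\ell=\log R,\qquad M=A\ell R^3,\qquad r=R^{3/5}.$$
Thus $M=A\ell r^5$. In the comparisons below, $c$ and $C$ do not depend on $A$.

Write $\mathbb R^{35}$ as an orthogonal sum of five copies of $\mathbb R^7$. The *outer spheres* are the spheres of radius $R$ in these five subspaces. The *inner spheres* are the spheres in $\mathbb R^{35}$ of radii $2^jr\le R/8$, $j\ge1$.

Lemma 5.2 applies to each sphere with the same $M$. For the outer spheres, $M\le(3/C_1)(R/\Delta)^6$. For the inner spheres, $(r/\Delta)^{34}\ge\Delta^{6.8}$, while $M=O(\Delta^6\log^2\Delta)$. Let $X$ be the union of the resulting sets. Distinct spheres are at distance at least $\Delta$, so $X$ is $\Delta$-separated. Moreover $|X|=O(M\ell)=O(\Delta^6\log^3\Delta)$.

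We verify (2) for a unit vector $a$ and $t>0$. The *effective radius* $\rho$ of a sphere is the maximum of $\langle a,x\rangle$ over it. For an inner sphere this is its radius. At least one outer sphere has $\rho\ge R/\sqrt5$. By (3), a sphere with $\rho\le\max(t,c_0)$ contributes a nonnegative amount.

Consider an outer sphere with $\rho>\max(t,c_0)$, and put $s=1+\rho-t$. By Lemma 5.1, its main term in Lemma 5.2 is at least $cM\hat ts/\rho^4$. Since $Ms^2/\rho^3\ge\ell$, its error is at most $C\sqrt{M\ell}\,s/\rho^{3/2}$. The ratio of these bounds is at least
$$c\sqrt A\;\hat t\,(r/\rho)^{5/2}.$$
For large $A$ this exceeds one if $\rho\le r$. It also exceeds one if $t\ge R/8$, because $r^{5/2}=R^{3/2}$. This proves (2) for $t\ge R/8$, where every inner sphere has $\rho\le t$.

Now let $t<R/8$ and put $\bar t=\max(t,r)$. We have shown that only spheres with $\rho>\bar t$ can contribute a negative amount. Their main terms are nonnegative, and each has error at most $C\sqrt{M\ell/\rho}$. The errors sum to at most $C\sqrt{M\ell/\bar t}$.

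One of these spheres has $2\bar t\le\rho\le32\bar t$. If $\bar t\le R/32$ there is such an inner sphere. Otherwise we take an outer sphere with $\rho\ge R/\sqrt5$. Its main term is at least $cM\hat t/\bar t^{\,3}$. The ratio of this term to the total error is at least
$$c\sqrt A\;\hat t\,(r/\bar t)^{5/2}.$$
If $\bar t=r$, this is at least $c\sqrt A$. If $\bar t=t$, it equals $c\sqrt A\,(R/t)^{3/2}$. For large $A$ the sum in (2) is thus strictly positive. In particular $X$ is nonempty, and $|X|\ge2$ by symmetry. □

*Proof of Theorem 5.3.* Here $\phi$ is the standard normal density. Put $R=\Delta^{C_*}$, where $C_*$ is a large constant depending on $d$. We write $u\lesssim v$ if $u\le\Delta^Cv$ for all large $\Delta$, where $C$ depends on $d$ but not on $C_*$.

*Step 1: the centers.* Take $U$ from Theorem 5.4 with $T=\lceil R\Delta\rceil$. Join distinct $u,u'\in U$ if $\min(|u-u'|,|u+u'|)<\Delta/R$. By separation, all degrees are less than some integer $Q\lesssim1$.

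We color this graph randomly with $Q$ colors. Fix a partition into $Q$ independent sets and process them in order. Each vertex draws an independent uniform ordering of the colors, and takes the first color not already used by a neighbor. By symmetry, the color of each vertex is uniform. It depends only on the orderings within graph distance $Q$, and hence within distance $Q\Delta/R$ up to sign. By a packing bound, $U$ splits into $\lesssim1$ classes, within each of which the colors are independent.

Put $w=Q\Delta$, and consider the radii $r_j=R+j\Delta$ for $0\le j<Q\lfloor R/w\rfloor$. Let $r_{\max}$ be the largest. Divide these radii into blocks of $Q$ consecutive values, and draw an independent coloring for each block. If $u$ receives color $i$ in a block whose $i$-th radius is $r_j$, put $r_ju$ and $-r_ju$ into $X$. Then $X$ is $\Delta$-separated, and $2\le|X|\le\Delta^{C_d}$.

*Step 2: the quantity to be estimated.* Let $E$ be a subspace of dimension $q$, with $n=d-q\ge3$, and let $a\in E$ be a unit vector. Let $\Pi$ and $\Pi'$ be the orthogonal projections onto $E$ and $E\cap a^\perp$. For $t>0$, the radial derivative of the projected density at $ta$ is a negative multiple of
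$$S=\sum_{x\in X}\Gamma(x),\qquad\Gamma(x)=\psi_t(\langle a,x\rangle)\,e^{-|\Pi'x|^2/2}.$$
We must show that $S>0$. For $t\ge r_{\max}$ every term is positive. Assume $t<r_{\max}$ and put $s=1+r_{\max}-t$, so that $1\le s\le3R$.

*Step 3: the mean.* We have $\mathbb ES=\frac2Q\sum_j\sum_{u\in U}\Gamma(r_ju)$. The function $\Gamma$ is a superposition of waves $e^{i\langle\xi,x\rangle}$, $\xi\in E$, with amplitude at most $C(1+|\xi|^2)e^{-|\xi|^2/2}$. For $|\xi|\le\Delta/12$ we have $r_j|\xi|\le T/6$, so the Taylor polynomial of degree $T$ approximates $u\mapsto e^{ir_j\langle\xi,u\rangle}$ on the sphere to within $2^{-T}$. Replacing the averages over $U$ by spherical averages therefore changes $\mathbb ES$ by $O(e^{-\Delta})$.

Let $x$ be uniform on the sphere of radius $r_j$. Given $\Pi'x=v$, the coordinate $\langle a,x\rangle$ has density $p_{n+1,\rho}$ with $\rho=(r_j^2-|v|^2)^{1/2}$. By Lemma 5.1, all conditional means of $\Gamma(x)$ are nonnegative. The event $|v|\le1$ has probability at least $cR^{1-q}$, and on it $\rho\ge r_j-1/R$.

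At least $cs/\Delta$ of the radii satisfy $r_j\ge(t+r_{\max})/2$. For these radii and $|v|\le1$, the lower bound of Lemma 5.1 applies, and $1+\rho-t$ is comparable to $s$. Consequently
$$\mathbb ES\gtrsim R^{d-1}\cdot s\cdot R^{1-q}\cdot\hat tR^{-3}(s/R)^{(n-4)/2}=\hat t\,(sR)^{n/2-1}. \tag{6}$$

*Step 4: the fluctuation.* The sum $S$ has one term $2\Gamma(ru)$ for each pair of a block and a point $u\in U$, where $r$ is a random radius in the block. Let $r'$ be the first radius of the block. Call the pair *relevant* if $\Pi(r'u)$ is within $2w$ of $ta$ or of $-ta$. By (3), the other terms have total absolute value $O(e^{-c\Delta})$.

The function $\Gamma$ is Lipschitz and depends only on $\Pi x$. A relevant term thus ranges over an interval of length at most
$$Cw|\Pi u|\le Cw(t+2w)/R\lesssim\hat t/R.$$

Relevant pairs have $r'\ge t-2w$, so they occur in $\lesssim s$ blocks. Fix such a block, and surround its relevant points $u$ by disjoint caps of radius $c/T$. These caps project into the two balls of radius $3w/R$ about $\pm ta/r'$. The projection of the uniform distribution on $S^{d-1}$ has density proportional to $(1-|v|^2)_+^{(n-2)/2}$, which is $\lesssim(s/R)^{(n-2)/2}$ on these balls. Hence the total number of relevant pairs is
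$$\lesssim s\cdot R^{d-1}\cdot R^{-q}(s/R)^{(n-2)/2}=(sR)^{n/2}.$$
Hoeffding's inequality, applied to each class from Step 1, shows that with probability at least $1-e^{-\Delta}$,
$$|S-\mathbb ES|\lesssim\hat t\,R^{-1}(sR)^{n/4}. \tag{7}$$

*Step 5: all projections at once.* Since $n\ge3$ and $s\le3R$, the right side of (6) exceeds that of (7) by a factor
$$R(sR)^{n/4-1}\ge cR^{1/2}.$$
The right side of (6) is also at least $R^{1/2}$. For sufficiently large $C_*$, we therefore have $S\ge1$ with probability at least $1-e^{-\Delta}$.

The sum $S$ is $CR|X|$-Lipschitz in $(a,\Pi',t)$. A net whose size is polynomial in $\Delta$ thus determines it to within $1/2$. A union bound over this net and over $q$ shows that, with positive probability, $S>0$ for all $E$, $a$ and $t$. □

## References

[Alexander, 1990] Alexander, R. (1990). *Combinatorica,* **10** (2), 115–136.

[Bauer *et al.*, 2023] Bauer, L. G. M., Leiber, C., Böhm, C. & Plant, C. (2023). *Extension of the Dip-test Repertoire – Efficient and Differentiable p-value Calculation for Clustering.* arXiv:2312.12050.

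[Beck & Chen, 1987] Beck, J. & Chen, W. W. L. (1987). *Irregularities of Distribution.* Cambridge University Press.

[Bondarenko *et al.*, 2015] Bondarenko, A., Radchenko, D. & Viazovska, M. (2015). *Constructive Approximation,* **41**, 93–112. arXiv:1303.5991, Theorem 1.

[Carbery & Wright, 2001] Carbery, A. & Wright, J. (2001). *Mathematical Research Letters,* **8** (3), 233–248.

[Dasgupta, 1999] Dasgupta, S. (1999). In: *40th Annual Symposium on Foundations of Computer Science,* 634–644.

[Dharmadhikari & Jogdeo, 1976] Dharmadhikari, S. W. & Jogdeo, K. (1976). *The Annals of Statistics,* **4** (3), 607–613.

[Diaconis & Freedman, 1984] Diaconis, P. & Freedman, D. (1984). *The Annals of Statistics,* **12** (3), 793–815.

[Guo & Shah, 2023] Guo, F. R. & Shah, R. D. (2023). *Rank-transformed subsampling: inference for multiple data splitting and exchangeable p-values.* arXiv:2301.02739.

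[Hartigan & Hartigan, 1985] Hartigan, J. A. & Hartigan, P. M. (1985). *The Annals of Statistics,* **13** (1), 70–84.

[Huber, 1985] Huber, P. J. (1985). *The Annals of Statistics,* **13** (2), 435–475.

[Janson, 1997] Janson, S. (1997). *Gaussian Hilbert Spaces.* Cambridge University Press.

[Krause & Liebscher, 2005] Krause, A. & Liebscher, V. (2005). *Multimodal Projection Pursuit using the Dip Statistic.* Preprint, Universität Greifswald.

[Mammen *et al.*, 1992] Mammen, E., Marron, J. S. & Fisher, N. I. (1992). *Probability Theory and Related Fields,* **91**, 115–132.

[Matérn, 1960] Matérn, B. (1960). *Spatial Variation.* Meddelanden från Statens Skogsforskningsinstitut, **49** (5).

[Maurus & Plant, 2016] Maurus, S. & Plant, C. (2016). In: *22nd ACM SIGKDD International Conference on Knowledge Discovery and Data Mining,* 1055–1064.

[O'Donnell *et al.*, 2020] O'Donnell, R., Servedio, R. A. & Tan, L.-Y. (2020). In: *52nd Annual ACM Symposium on Theory of Computing,* 1170–1183.

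[Silverman, 1981] Silverman, B. W. (1981). *Journal of the Royal Statistical Society B,* **43**, 97–99.
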